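\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\newcommand{\jx}{\langle x\rangle}

\begin{document}

\title[A square-Dini criterion for signed switching costs]{Non-local switching systems with signed costs: a square-Dini criterion for existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how smooth signed switching costs $c_{ij}$ must be for the no-loop condition to guarantee that the system
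\[
\min\Big\{-\HH u_i-\psi_i,\ u_i-\max_{j\ne i}(u_j-c_{ij})\Big\}=0,\qquad u_i(\cdot,T)=g_i,
\]
has a viscosity solution of polynomial growth. Here $\HH$ is a possibly degenerate parabolic integro-differential operator with time-independent Lipschitz coefficients and bounded jumps. Earlier results of this kind require semiconcave costs. We prove that it suffices to have $\int_0^1\omega(\tau)^2\tau^{-3}d\tau<\infty$, where $\omega(\tau)$ is a regular modulus of smoothness of the costs on the length scale that the underlying process explores in time $\tau$. When the integral diverges, we determine how fast the cost of a loop may decay at infinity. Both conditions are optimal for every L\'evy generator with bounded jumps which is not compound Poisson.

For time-independent costs, and under a mild condition on the length scale, we also bound the expected subsidy of a manager who can choose among $n$ symmetric L\'evy generators. The same square function appears, multiplied by $\sqrt{\log 2n}$. For truncated stable jumps this factor is sharp, and a bound independent of $n$ and of the loop cost requires the Dini condition $\int_0^1\omega(\tau)\tau^{-2}d\tau<\infty$.
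\end{abstract}

\maketitle

\section{Introduction and statement of main results}

\noindent The subject of this paper is the solvability of the system
\begin{equation}\label{sys}
\begin{aligned}
&\min\Big\{-\HH u_i-\psi_i,\ u_i-\max_{j\ne i}(u_j-c_{ij})\Big\}=0\quad\text{in }\R^N\times(0,T),\\
&u_i(\cdot,T)=g_i,\qquad i\in\{1,\dots,d\},
\end{aligned}
\end{equation}
where $d\ge2$, $\HH=\partial_t+\A$ and
\begin{align*}
\A\phi(x)={}&\operatorname{tr}(\sigma\sigma^*D^2\phi)(x)+a(x)\cdot D\phi(x)\\
&+\int_{\R^l\setminus\{0\}}\big(\phi(x+\eta(x,z))-\phi(x)-\chi_{\{|z|\le1\}}\eta(x,z)\cdot D\phi(x)\big)\nu(dz).
\end{align*}
The operator $\A$ generates a jump diffusion $X$. System \eqref{sys} is the dynamic programming equation of a manager who observes $X$, earns $\psi_i$ per unit time in mode $i$, and pays $c_{ij}$ to pass from mode $i$ to mode $j$. A negative $c_{ij}$ is a subsidy.

Lundstr\"om, Nystr\"om and Olofsson \cite{LNO14} proved a comparison principle for \eqref{sys} with continuous costs of either sign. Their structural hypothesis is the no-loop condition: at each point, every closed chain of switches has positive total cost. Their existence theorem needs much more, in particular costs of class $C^{1,2}$.

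There is a reason to suspect that some smoothness is really needed. The no-loop condition says that $c_{12}(x)+c_{21}(x)>0$. But a manager who switches at $x$, waits, and switches back at $y$ pays $c_{12}(x)+c_{21}(y)$. For signed costs this can be negative, and the round trip can be repeated. We therefore ask:
\begin{quote}
\emph{How smooth must signed costs be for the no-loop condition to imply existence, and how does the answer depend on the operator?}
\end{quote}
Estimating $\HH c_{ij}$ pointwise, as in the known barrier constructions, leads to a Dini condition at the order of the operator. We show that the true threshold is the weaker square-Dini condition.

\subsection{Assumptions}
The hypotheses in this paragraph are those of the comparison principle in \cite{LNO14}, with coefficients independent of time. The functions $\sigma$ and $a$ are Lipschitz on $\R^N$, $\eta$ is Borel, and for some $B\ge1$ and $\lambda_0>0$,
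\begin{equation}\label{A1}
\begin{gathered}
|\eta(x,z)|\le B(|z|\wedge1),\qquad |\eta(x,z)-\eta(y,z)|\le B(|z|\wedge1)|x-y|,\\
\int_{|z|\le1}|z|^2\nu(dz)+\int_{|z|>1}e^{\lambda_0|z|}\nu(dz)<\infty .
\end{gathered}
\end{equation}
No ellipticity is assumed. Let $C_p$ denote the continuous functions on $\R^N\times[0,T]$ of polynomial growth. We assume that
\begin{equation}\label{A2}
\psi_i,\,c_{ij},\,g_i\in C_p,\qquad c_{ii}=0,\qquad g_i\ge g_j-c_{ij}(\cdot,T).
\end{equation}
A \emph{margin} is a non-increasing function $\delta:[0,\infty)\to(0,1]$. By continuity, the no-loop condition is equivalent to the existence of a margin such that
\begin{equation}\label{A3}
(c_{i_1i_2}+c_{i_2i_3}+\dots+c_{i_ki_1})(x,t)\ge\delta(|x|)\quad\text{on }\R^N\times[0,T]
\end{equation}
for all $k\ge2$ and all distinct $i_1,\dots,i_k$.

We measure the order of $\A$ by a version of Pruitt's function \cite{P81}. Put $[F]=|F(0)|+\operatorname{Lip}F$ and, for $0<r\le1$,
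\[
a_r=a-\int_{r<|z|\le1}\eta(\cdot,z)\nu(dz),\qquad
h(r)=1+\frac{[\sigma]^2}{r^2}+\frac{[a_r]}{r}+\int\Big(1\wedge\frac{|z|^2}{r^2}\Big)\nu(dz).
\]
A \emph{scale} for $\A$ is a function $\rho:(0,1]\to(0,1]$ such that $\rho(\tau)/\sqrt\tau$ is non-decreasing and $\sup_\tau\tau h(\rho(\tau))<\infty$. It is \emph{exact} if also $\inf_\tau\tau h(\rho(\tau))>0$. One should think of $\rho(\tau)$ as the distance that $X$ travels in time $\tau$.

The function $\sqrt\tau$ is always a scale. If $\sigma=0$ and $\nu(dz)\le C|z|^{-l-\alpha}dz$ with $1<\alpha<2$, then $\tau^{1/\alpha}$ is a scale. The same holds for $0<\alpha\le1$ if in addition $a=0$, $\nu$ is symmetric and $\eta$ is odd in $z$.

We call $\A$ a \emph{L\'evy generator} if $\sigma$ and $a$ are constant, $l=N$, $\nu$ has bounded support, and $\eta(x,z)=z$ on this support. Every L\'evy generator which is not compound Poisson has an exact scale, see Lemma \ref{L:scale}.

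A \emph{modulus} is a function $\omega:(0,1]\to(0,1]$ with $\omega(1)=1$ such that $\omega(\tau)\tau^{-p_0}$ is non-decreasing and $\omega(\tau)\tau^{-p_1}$ is non-increasing, for some $0<p_0\le p_1<3/2$. The critical behaviour will be $\omega(\tau)\approx\tau$, which is well inside this range.

Write $\jx=1+|x|$ and $\Delta_vf=f(\cdot+v)-f$. Given $\rho$, $\omega$, $\gamma\ge0$ and a continuous function $f$ on $\R^{N+1}$, let $\|f\|_{\omega,\gamma}$ be the least $K$ such that
\[
|f(x,t)|\le K\jx^\gamma,\qquad |\Delta^3_{(y,s)}f(x,t)|\le K\jx^\gamma\omega(\tau)
\]
whenever $0<\tau\le1$, $|y|\le\rho(\tau)$ and $|s|\le\tau$. We let $\Lambda_\omega$ consist of the functions for which this norm is finite for some $\gamma$, and of their restrictions to $\R^N\times[0,T]$. We write $\|f\|_\omega=\|f\|_{\omega,0}$. Finally, for $0<\delta\le1$ and $k\in\{1,2\}$, let
\[
\Phi_k(\delta)=1+\bigg(\int_{\omega^{-1}(\delta)}^1\Big(\frac{\omega(\tau)}\tau\Big)^k\frac{d\tau}\tau\bigg)^{1/k}.
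\]

\subsection{Statement of main results}
The first two theorems give the trade-off between the smoothness of the costs and the margin.

\begin{theorem}\label{T1}
Assume \eqref{A1}--\eqref{A3}. Let $\rho$ be a scale for $\A$, let $\omega$ be a modulus, and let $c_{ij}\in\Lambda_\omega$. If
\begin{equation}\label{crit}
R\mapsto\Phi_2(\delta(R))\quad\text{has at most polynomial growth,}
\end{equation}
then \eqref{sys} has a unique viscosity solution in $C_p$.
\end{theorem}

\begin{theorem}\label{T2}
Let $\A$ be a L\'evy generator with exact scale $\rho$, let $\omega$ be a modulus, and let $\delta$ be a margin for which \eqref{crit} fails. Then there are bounded time-independent data with $d=2$, $\psi_i=0$ and $\|c_{ij}\|_\omega<\infty$, satisfying \eqref{A2} and \eqref{A3}, for which \eqref{sys} has no viscosity supersolution in $C_p$.
\end{theorem}

Condition \eqref{crit} holds for all margins precisely when $\Phi_2$ is bounded. This answers our question.

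\begin{corollary}\label{C1}
Assume \eqref{A1}, and let $\rho$ be a scale and $\omega$ a modulus. If
\begin{equation}\label{sqdini}
\int_0^1\Big(\frac{\omega(\tau)}\tau\Big)^2\frac{d\tau}\tau<\infty,
\end{equation}
then \eqref{sys} is solvable in $C_p$ for all data which satisfy \eqref{A2}, the no-loop condition and $c_{ij}\in\Lambda_\omega$. If $\A$ is a L\'evy generator and $\rho$ is exact, then \eqref{sqdini} is also necessary for this conclusion.
\end{corollary}

\begin{remark}\label{R:ex}
For every operator satisfying \eqref{A1}, uniformly H\"older continuous costs of any exponent are admissible if the margin decays only polynomially. On the other hand, for $\A=\Delta$ and $0<\beta<1$ there are costs in $C_b^{1,\beta}$, with margin $e^{-R}$, for which no solution exists in $C_p$.

Consider next the truncated stable generator
\begin{equation}\label{stable}
\sigma=0,\qquad a=0,\qquad \nu(dz)=\chi_{\{|z|\le1\}}|z|^{-N-\alpha}dz,\qquad\rho(\tau)=\tau^{1/\alpha},
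\end{equation}
with $0<\alpha<2$, and bounded time-independent costs such that
\[
|\Delta_y^3c_{ij}|\le C|y|^\alpha\big(\log(2/|y|)\big)^{-s}\qquad\text{for }|y|\le 1.
\]
In this class the no-loop condition implies existence if and only if $s>1/2$. For $s=0$, every margin $\exp(-R^k)$ is sufficient, and $\exp(-e^R)$ is not.
\end{remark}

\begin{remark}\label{R:semi}
Theorem \ref{T1} remains true if each cost is the sum of a function in $\Lambda_\omega$ and a function which is locally Lipschitz in $(x,t)$ and locally semiconcave in $x$, with constants of polynomial growth. See Remark \ref{R:semiproof}.
\end{remark}

Since the margin is positive on compact sets, the failure in Theorem \ref{T2} takes place at spatial infinity. Its local cause is the growth of the attainable subsidy as loops become cheap. We now estimate this growth, and we also allow the manager to influence the dynamics.

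A L\'evy generator is \emph{symmetric} if $a=0$ and $\nu$ is symmetric. Fix such an $\A$, a scale $\rho$ and a modulus $\omega$. A finite family $\{\A^\theta\}$ of symmetric L\'evy generators is \emph{dominated} by $\A$ if $\sigma^\theta(\sigma^\theta)^*\le\sigma\sigma^*$ and $\nu^\theta\le\nu$. Every finite family is dominated by its sum.

A \emph{controlled process} consists of a filtered probability space, a c\`adl\`ag adapted process $(X_s)_{s\ge0}$ with deterministic $X_0$, and a progressively measurable $(\theta_s)_{s\ge0}$, such that $\phi(X_s)-\int_0^s\A^{\theta_u}\phi(X_u)du$ is a martingale for all $\phi\in C_b^2$. A \emph{strategy} adds an initial mode $\iota_0$, finitely many stopping times $s_1\le\dots\le s_K\le T$, and $\mathcal F_{s_k}$-measurable modes $\iota_k$. Mode-dependent dynamics are the special case in which $\theta_s$ is the current mode. For $n\ge1$ and $0<\delta\le1$, let
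\[
V_n(\delta)=\sup\ \E\Big[-\sum_{k=1}^Kc_{\iota_{k-1}\iota_k}(X_{s_k})\Big].
\]
The supremum runs over all dominated families with at most $n$ members, all strategies, and all time-independent costs with $c_{ii}=0$ and $\|c_{ij}\|_\omega\le2$ which satisfy \eqref{A3} with the constant margin $\delta$.

\begin{theorem}\label{T3}
Let $\A$ be a symmetric L\'evy generator with a scale $\rho$ such that $\int_0^1\log(1/\rho(\tau))d\tau<\infty$, and let $\omega$ be a modulus. There is a constant $C$, independent of $n$ and $\delta$, such that
\[
V_n(\delta)\le C\min\big\{\Phi_1(\delta),\ \sqrt{\log2n}\;\Phi_2(\delta)\big\}.
\]
If $\rho$ is exact, then also $1+V_1(\delta)\ge C^{-1}\Phi_2(\delta)$.
\end{theorem}

Thus, in this setting, \eqref{sqdini} is still the threshold for any fixed number of generators, however degenerate they are. With unlimited choice the threshold moves.

\begin{theorem}\label{T4}
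Let $\A$ and $\rho$ be as in \eqref{stable}, and let $\omega$ be a modulus. Then $\sup_{n,\delta}V_n(\delta)$ is finite if and only if $\int_0^1\omega(\tau)\tau^{-2}d\tau<\infty$. In the critical case $\omega(\tau)=\tau$,
\[
1+V_n(\delta)\asymp\sqrt{\log(2/\delta)\,\min\{\log(2/\delta),\log2n\}}
\]
uniformly in $n$ and $\delta$. The lower bounds use only families with $\nu/2\le\nu^\theta\le\nu$.
\end{theorem}

Theorems \ref{T3} and \ref{T4} concern the value of the control problem. We make no claim about viscosity solutions of the corresponding Bellman systems.

\subsection{Relation to the literature}
Non-local switching systems with constant non-negative costs were treated in \cite{BJK10}. The existence theorem of \cite{LNO14} allows signed costs, and assumes $C^{1,2}$ regularity, a triangle inequality and equal Lipschitz terminal data. The strongest later result known to us is due to Lundstr\"om, Olofsson and \"Onskog \cite[Theorem 3.5]{LOO19}, who assume Lipschitz and semiconcave costs. They also allow time- and mode-dependent operators and unbounded jumps, which Theorem \ref{T1} does not. For the operators considered here, Theorem \ref{T1} and Remark \ref{R:semi} contain both existence results.

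The probabilistic treatments of signed costs impose conditions of another kind: a limit on the number of subsidized switches \cite{AF12}, or a martingale hypothesis \cite{M16}. For two modes the underlying issue is Mokobodzki's condition, which asks for a semimartingale between $-c_{21}(X)$ and $c_{12}(X)$. Pham and Zhang \cite{PZ13} and Klimsiak and Rzymowski \cite{KR26} characterize this condition by a mean variation of the two barriers, and the sum in Lemma \ref{L:lower} is of that type. We are not aware of an earlier sharp condition in terms of the operator and the smoothness of the costs.

We borrow several ideas. Inserting the costs into the barrier comes from \cite{LNO14}, and cheapest chains appear in \cite[Remark 4.12]{LOO19}. That a square-Dini condition forces a function of one variable to be absolutely continuous, with lacunary series showing sharpness, goes back to Weiss and Zygmund \cite{WZ59}. Their result corresponds to $\A=0$ in Lemma \ref{L:square}. In our setting the law of $X$ may be singular, and Dynkin's formula replaces Plancherel's theorem. In the proof of Theorem \ref{T3} we test a stationary equation with the logarithm of a smoothed density, as in \cite{BR95}. We then spread a bounded amount of entropy over many scales, in the spirit of the entropy decrement argument of \cite{T16}.

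\subsection{Outline of the paper}
Section \ref{S2} collects known facts and three elementary lemmas. Theorem \ref{T1} is proved in Section \ref{S3}, Theorem \ref{T2} in Section \ref{S4}, and Theorems \ref{T3} and \ref{T4} in Section \ref{S5}.

\section{Preliminaries}\label{S2}

\subsection{Notation}
Positive constants $c$ and $C$ may depend on $\A,\rho,\omega,\gamma,d,T$, and in Section \ref{S3} also on the data. For integers $m,M\ge0$ put
\[
\tau_m=4^{-m},\quad\rho_m=\rho(\tau_m),\quad\omega_m=\omega(\tau_m),\quad\beta_m=\frac{\omega_m}{\tau_m},\quad
\Sigma_k(M)=\Big(\sum_{m=0}^M\beta_m^k\Big)^{1/k}.
\]
The definitions give
\begin{equation}\label{ratios}
\rho_{m+1}\le\rho_m/2,\qquad 4^{-p_1}\le\omega_{m+1}/\omega_m\le4^{-p_0},\qquad\Sigma_k(M+1)\le5\Sigma_k(M).
\end{equation}
Since $\omega(\tau)/\tau\asymp\beta_m$ on $[\tau_{m+1},\tau_m]$, it follows that
\begin{equation}\label{Phi}
\Phi_k(\delta)\asymp\Sigma_k(M)\ \text{ if }\omega_M\asymp\delta,\qquad
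\Phi_k(\delta/K)\le CK^C\Phi_k(\delta)\ \text{ if }K\ge1.
\end{equation}
For smooth $\phi$ on $\R^{N+1}$ we use the scaled norms
\[
|\phi|_m=\sum_{i+j\le3}\rho_m^i\tau_m^j\|D_x^i\partial_t^j\phi\|_\infty .
\]

Under $\PP^x$, let $X$ be the solution, started at $x$, of the stochastic differential equation with generator $\A$. Let $P_s$ be its semigroup. We use the following standard facts \cite{K04}. The process is Markov and is continuous in probability with respect to $(x,s)$. It satisfies $\E^x\sup_{s\le T}\langle X_s\rangle^k\le C_k\jx^k$ for all $k\geq 1$. Dynkin's formula holds for $C^{1,2}$ functions whose derivatives have polynomial growth.

\subsection{Viscosity solutions}
We only need continuous sub- and supersolutions. A vector $u$ with components in $C_p$ is a supersolution to \eqref{sys} if $u_i(\cdot,T)\ge g_i$ and the following holds. Whenever $\phi\in C^{1,2}$ lies below $u_i$ and touches it at a point of $\R^N\times(0,T)$, the minimum in \eqref{sys}, with $\HH\phi$ in place of $\HH u_i$, is non-negative at that point. Subsolutions are defined by reversing the inequalities, and a solution is both. This is equivalent to the definition in \cite{LNO14}, see \cite[Lemma 2.1]{BJK10} and \cite{BI08}. Touching points are dense, so a supersolution satisfies $u_i\ge u_j-c_{ij}$ everywhere.

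Under \eqref{A1}--\eqref{A3} we have the following two results.
\begin{itemize}
\item[(C)] \cite[Theorem 1.1]{LNO14}. Every subsolution lies below every supersolution.
\item[(P)] \cite[Theorem 1.2]{LNO14}. Suppose that for each $i$ and $y\in\R^N$ there are supersolutions $u^{+,\e}$ and subsolutions $u^{-,\e}$ in $C_p$ with $u_i^{\pm,\e}(y,T)\to g_i(y)$ as $\e\to0$. Then \eqref{sys} has a unique solution in $C_p$.
\end{itemize}

Given $F\in C_p$, we call $v\in C_p$ \emph{$F$-excessive} if
\[
v(x,t)\ge\E^x\Big[v(X_r,t+r)+\int_0^rF(X_s,t+s)ds\Big],\qquad0\le r\le T-t.
\]
This property is preserved by finite minima and is additive in $(v,F)$. It implies that $-\HH\phi\ge F$ wherever a test function $\phi$ touches $v$ from below. Indeed, the jumps are bounded, so we may replace $\phi$ far from that point by a polynomial lying below $v$. We then apply Dynkin's formula and let $r\to0$.

\subsection{Scales and decompositions}
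For a L\'evy generator define $\Psi$ by $\A e^{i\xi\cdot x}=-\Psi(\xi)e^{i\xi\cdot x}$. The comparison of $\Psi$ with $h$ in the next lemma is well known.

\begin{lemma}\label{L:scale}
A L\'evy generator which is not compound Poisson has an exact scale. For any exact scale there are $\xi_m\in\R^N$ with $|\xi_m|\le1/\rho_m$ and $|\Psi(\xi_m)|\asymp1/\tau_m$.
\end{lemma}

\begin{proof}
For $s\le r$ we have $|a_r-a_s|\le\min\{rh(s),r^2h(r)/s\}$. Hence $h(r)\le Ch(s)$ and $s^2h(s)\le Cr^2h(r)$. Thus $\bar h(r)=\sup_{s\le1}h(s)(1\wedge s^2/r^2)$ is comparable to $h$. It is non-increasing and $r^2\bar h(r)$ is non-decreasing, so it is continuous. It is bounded only if $\sigma=0$, $\nu$ is finite and $a_r\to0$ as $r\to0$, which is the compound Poisson case. Otherwise the largest solution $\rho(\tau)$ of $\bar h(\rho)=\bar h(1)/\tau$ is an exact scale.

Next,
\[
\Psi(\xi)=|\sigma^*\xi|^2-ia_r\cdot\xi+\int\big(1-e^{i\xi\cdot z}+i\xi\cdot z\,\chi_{\{|z|\le r\}}\big)\nu(dz).
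\]
This gives $|\Psi|\le Ch(r)$ on the ball $|\xi|\le1/r$. The average of $\operatorname{Re}\Psi$ over this ball controls the second and fourth terms of $h(r)$, and $\operatorname{Im}\Psi$ then controls the third. So $h(r)\asymp1+\max_{|\xi|\le1/r}|\Psi(\xi)|$. The maximum is positive, since $\Psi$ is analytic and not identically zero. Let $\xi_m$ be a maximizer for $r=\rho_m$.
\end{proof}

\begin{lemma}\label{L:op}
If $|\phi|_m<\infty$, then $\HH\phi$ is locally Lipschitz and
\[
|\HH\phi|+\rho_m|D_x\HH\phi|+\tau_m|\partial_t\HH\phi|\le C\jx^2\tau_m^{-1}|\phi|_m\quad\text{a.e.}
\]
For a L\'evy generator the factor $\jx^2$ can be omitted.
\end{lemma}

\begin{proof}
Let $|\phi|_m=1$ and $r=\rho_m$. Write $\A$ with drift $a_r$ and with compensation only for $|z|\le r$. The local terms obey the estimate because $h(r)\le C/\tau_m$. For $|z|\le r$ the integrand equals $\int_0^1(1-s)D^2\phi(x+s\eta,t)\eta\cdot\eta\,ds$, and for $|z|>r$ it equals $\phi(x+\eta,t)-\phi(x,t)$. By \eqref{A1} it is bounded in both cases by $C(1\wedge|z|^2/r^2)$. Its Lipschitz constants in $x$ and $t$ are at most $r^{-1}$ and $\tau_m^{-1}$ times such a bound. Now integrate in $z$.
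\end{proof}

\begin{lemma}\label{L:dec}
If $\|f\|_{\omega,\gamma}\le1$, then there are smooth functions $f_m$ such that
\[
\Big|f-\sum_{m\le M}f_m\Big|\le C\jx^\gamma\omega_M,\qquad
\rho_m^i\tau_m^j|D_x^i\partial_t^jf_m|\le C\jx^\gamma\omega_m\quad(i+j\le3).
\]
If $f$ is independent of $t$, then so is $f_m$, and the Fourier transform of $f_m$ is supported in $\{|\xi|\le1/\rho_m\}$.
\end{lemma}

\begin{proof}
Let $\kappa$ be a real Schwartz function on $\R^{N+1}$ with integral one and with Fourier transform supported in the unit ball. Put
\[
S_mf=f+\int\Delta^3_{(\rho_my,\tau_ms)}f\ \kappa(y,s)\,dy\,ds.
\]
The unshifted terms cancel. Thus $S_mf$ is a linear combination of three convolutions, and its spectrum lies in $\{|(\rho_m\xi,\tau_m\lambda)|\le1\}$. For an integer $k\ge1$, the difference $\Delta^3_{kv}f$ is a sum of $k^3$ translates of $\Delta_v^3f$, by vectors of length at most $3k|v|$. Therefore
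\[
|\Delta^3_{(\rho_my,\tau_ms)}f(x,t)|\le C(1+|y|+|s|)^{3+\gamma}\jx^\gamma\omega_m,
\]
and $|S_mf-f|\le C\jx^\gamma\omega_m$.

Take $f_0=S_0f$ and $f_m=S_mf-S_{m-1}f$, so that $|f_m|\le C\jx^\gamma\omega_m$. The function $f_m$ is reproduced by convolution with the $(\rho_m,\tau_m)$-dilate of a fixed Schwartz function. Differentiating this kernel gives the remaining bounds.
\end{proof}

\section{Existence: proof of Theorem \ref{T1}}\label{S3}

\noindent The main point is that different scales contribute almost orthogonally to $\HH f$ along the paths of $X$.

\begin{lemma}\label{L:square}
Let $R\ge1$ and $f=\sum_{m\le M}f_m$, where each $f_m$ is smooth, vanishes for $|x|\ge R$, and satisfies $|f_m|_m\le\tau_mb_m$. Then, for all $(x,t)$,
\[
\E^x\int_0^T|\HH f(X_s,t+s)|^2ds\le CR^5\sum_{m\le M}b_m^2 .
\]
\end{lemma}

\begin{proof}
The function $G_m=\HH f_m$ vanishes for $|x|\ge R+B$. By Lemma \ref{L:op}, $|G_m|\le CR^2b_m$ and
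\begin{equation}\label{Glip}
|G_m(y,t+r)-G_m(x,t)|\le CR^2b_m\Big(\Big(1\wedge\frac{|y-x|}{\rho_m}\Big)+\frac{|r|}{\tau_m}\Big).
\end{equation}
We claim that, for all $(x,t)$ and $0\le r\le\tau_m$,
\begin{equation}\label{slow}
\E^x|G_m(X_r,t+r)-G_m(x,t)|\le CR^3b_m\sqrt{r/\tau_m}.
\end{equation}

Suppose first that $|x|\le R+B+1$. Choose a smooth $\zeta$ with $\zeta(0)=0$, $\zeta(y)\ge1\wedge|y|^2$ and $\zeta=1$ outside the unit ball. Lemma \ref{L:op} gives $|\A\phi|\le CR^2/\tau_m$ for $\phi=\zeta((\cdot-x)/\rho_m)$. By Dynkin's formula,
\[
\E^x\big[1\wedge|X_r-x|^2/\rho_m^2\big]\le CR^2r/\tau_m,
\]
and \eqref{slow} follows from \eqref{Glip}.

If $|x|>R+B+1$, then $G_m(x,t)=0$. Apply Dynkin's formula to a cutoff which equals $1$ on $B(0,R+B)$ and vanishes outside $B(0,R+B+1)$. We obtain $\PP^x(|X_r|\le R+B)\le1\wedge CR^2r\le CR\sqrt r$, which again gives \eqref{slow}.

Now put $Y_m(s)=G_m(X_s,t+s)$. Fix $j\le k$ and let $\ell=\sqrt{\tau_j\tau_k}$. On an interval $[s_0,s_1]$ of length at most $\ell$, Dynkin's formula yields
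\[
\Big|\E^x\Big[\int_{s_0}^{s_1}Y_k\,ds\,\Big|\,\mathcal F_{s_0}\Big]\Big|\le2\|f_k\|_\infty\le2\tau_kb_k.
\]
Write $Y_j(s)=Y_j(s_0)+(Y_j(s)-Y_j(s_0))$. The last display, \eqref{slow} and the Markov property give
\[
\Big|\E^x\int_{s_0}^{s_1}Y_jY_k\,ds\Big|\le CR^5b_jb_k\big(\tau_k+\ell\sqrt{\ell/\tau_j}\big).
\]
We divide $[0,T]$ into at most $(T+1)/\ell$ such intervals and find that
\[
\Big|\E^x\int_0^TY_jY_k\,ds\Big|\le CR^5\,2^{-(k-j)/2}\,b_jb_k .
\]
Summing over $j$ and $k$, with $2b_jb_k\le b_j^2+b_k^2$, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
By (P) it suffices to construct barriers.

\emph{Step 1: smoothing the costs.} Fix $\gamma$ such that all $\|c_{ij}\|_{\omega,\gamma}$ are finite, and let $(c_{ij})_m$ be the pieces from Lemma \ref{L:dec}. Let $\{\zeta_n\}_{n\ge1}$ be a smooth non-negative partition of unity on $\R^N$, with uniformly bounded derivatives of order at most three, such that $\zeta_n$ is supported in $\{n-2\le|x|\le n\}$. Put $\e_n=\delta(n)/(3d)$. We can choose $M_n$ with $\omega_{M_n}\asymp\e_nn^{-\gamma}$ and
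\[
\Big|c_{ij}-\sum_{m\le M_n}(c_{ij})_m\Big|\le\e_n\quad\text{for }|x|\le n.
\]
By \eqref{Phi} and \eqref{crit}, $\Sigma_2(M_n)\le Cn^C$. For $i\ne j$ define
\[
c_{ij}^n=\zeta_n\Big(\sum_{m\le M_n}(c_{ij})_m-2\e_n\Big),\qquad\tilde c_{ij}=\sum_nc_{ij}^n .
\]
Then $c_{ij}-\delta(|x|)/d\le\tilde c_{ij}<c_{ij}$. By \eqref{A3}, every loop has non-negative $\tilde c$-cost.

Let $\varphi_j(x,t)$ be the least $\tilde c$-cost of a chain of distinct modes from $1$ to $j$, with $\varphi_1=0$. Appending a switch to a chain, and erasing the loop that may arise, shows that
\begin{equation}\label{pot}
\varphi_j-\varphi_i\le\tilde c_{ij}<c_{ij}\qquad(i\ne j).
\end{equation}

\emph{Step 2: a global supersolution.} Put
\[
F_n=\sum_{i\ne j}(\HH c_{ij}^n)^+,\qquad w_n(x,t)=\E^x\int_0^{T-t}F_n(X_s,t+s)\,ds.
\]
The function $F_n$ is bounded and continuous, and it vanishes for $|x|<n-2-B$. In particular $w_n$ is continuous. We apply Lemma \ref{L:square} with $R=n$ and $b_m=Cn^\gamma\beta_m$, including $-2\e_n\zeta_n$ in the term $m=0$. This gives $\E^x\int_0^{T}F_n(X_s,t+s)^2ds\le Cn^{2\gamma'}$ for some $\gamma'$. By the Cauchy--Schwarz inequality and the moment bounds, for every $k\geq1$,
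\[
w_n(x,t)\le Cn^{\gamma'}\,\PP^x\Big(\sup_{s\le T}|X_s|\ge n-2-B\Big)^{1/2}\le C_kn^{\gamma'-k}\jx^k .
\]
Taking $k>\gamma'+1$, we see that $w=\sum_nw_n$ belongs to $C_p$.

For a fixed chain of distinct modes, its $c^n$-cost plus $w_n$ is $0$-excessive, by Dynkin's formula and the Markov property. We sum over $n$, using dominated convergence, and then minimize over chains. It follows that $\varphi_j+w$ is $0$-excessive.

For $y\in\R^N$ and $k\in\mathbb N$ let
\[
W_{y,k}(x,t)=e^{\lambda(T-t)}(1+|x-y|^2)^k-1 .
\]
By \eqref{A1} and the linear growth of $\sigma$ and $a$, we can choose $\lambda=\lambda(y,k)>0$ such that $-\HH W_{y,k}\ge(1+|x-y|^2)^k$. Hence $KW_{y,k}$ is $\psi_j$-excessive for all $j$ when $k$ and $K$ are large. For large $k$ and $K$, the functions
\[
\bar u_j=\varphi_j+w+K(W_{0,k}+1)
\]
are therefore $\psi_j$-excessive and satisfy $\bar u_j(\cdot,T)\ge g_j$. By \eqref{pot} they also satisfy $\bar u_j-\bar u_i<c_{ij}$ for $i\ne j$.

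\emph{Step 3: barriers.} Fix $y\in\R^N$ and $\e\in(0,1)$, and let
\[
q_j=(1-\e)g_j(y)+\e\bar u_j(y,T)+\e .
\]
The inequalities $q_j>g_j(x)$ and $q_j-q_i<c_{ij}(x,t)$, $i\ne j$, hold at $(y,T)$. They therefore hold in a relatively open neighbourhood $U$ of that point. The function $W_{y,k}$ is non-negative and vanishes only at $(y,T)$. So we can choose new values of $k$ and $K$ for which $q_j+KW_{y,k}$ is $\psi_j$-excessive and exceeds $\bar u_j$ outside $U$, for every $j$. Define
\[
u_j^{+,\e}=\min\{\bar u_j,\ q_j+KW_{y,k}\}.
\]
This function is $\psi_j$-excessive. In $U$ both vectors satisfy the obstacle and terminal inequalities, and so does their minimum. Outside $U$ we have $u^{+,\e}=\bar u$. Hence $u^{+,\e}$ is a supersolution, and $g_j(y)\le u_j^{+,\e}(y,T)\le q_j\to g_j(y)$ as $\e\to0$.

Finally, let $u_j^{-,\e}=g_j(y)-\e-KW_{y,k}$. For large $k$ and $K$ we have $-\HH u_j^{-,\e}\le\psi_j$ and $u_j^{-,\e}(\cdot,T)\le g_j$. Thus $u^{-,\e}$ is a subsolution, and (P) applies.\hfill$\Box$

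\begin{remark}\label{R:semiproof}
To obtain Remark \ref{R:semi}, approximate the two parts of $c_{ij}$ in Step 1 to within $\e_n/2$ each. For the semiconcave part, extend it constantly in time outside $[0,T]$ and use a non-negative mollifier supported in the unit ball. The product of the mollified function with $\zeta_n$ is bounded, Lipschitz and semiconcave, with constants $Cn^C$. It therefore adds at most $Cn^C$ to $F_n$, and the rest of the proof is unchanged.
\end{remark}

\section{Non-existence: proof of Theorem \ref{T2}}\label{S4}

\noindent In this section $\A$ is a L\'evy generator and $\rho$ is exact. Let $U_0,U_1,\dots$ be independent and uniformly distributed on $[0,2\pi]$, and let $\E_U$ denote the corresponding expectation. A sum $Z=\sum_m\lambda_m\cos(U_m+\vartheta_m)$ with deterministic $\lambda_m,\vartheta_m$ is symmetric and satisfies $\E_UZ^4\le3(\E_UZ^2)^2$. H\"older's inequality then gives Khintchine's bound
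\begin{equation}\label{khin}
2\,\E_UZ^+=\E_U|Z|\ge c\Big(\sum_m\lambda_m^2\Big)^{1/2}.
\end{equation}

For frequencies with $|\xi_m|\le1/\rho_m$, we consider
\begin{equation}\label{lac}
F(x)=\sum_{m\le M}\omega_m\cos(\xi_m\cdot x+U_m).
\end{equation}
Let $\zeta\in C_b^3$ be fixed. The $m$th term of $\zeta F$ is bounded by $C\omega_m$, and its third derivatives are bounded by $C\omega_m\rho_m^{-3}$. If $|y|\le\rho_k$, then \eqref{ratios} and $4^{p_1}<8$ give
\[
|\Delta_y^3(\zeta F)|\le C\sum_m\omega_m(1\wedge8^{m-k})\le C\omega_k .
\]
Hence there is an $\e_0>0$, independent of $M$ and of the phases, with $\|\e_0\zeta F\|_\omega\le1$.

\begin{lemma}\label{L:lower}
There is an $L>2$ with the following property. For each $\delta\in(0,1]$ there are a step $\tau$ with $T/\tau\in\mathbb N$, and a function $f=f(x)$ supported in $B(0,L)$ with $\|f\|_\omega\le1$, such that
\begin{equation}\label{J}
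J:=\sum_{0\le k<T/\tau}P_{k\tau}\big[(-c_{12}-P_\tau c_{21})^+\big](0)\ge c\,\Phi_2(\delta)-C
\end{equation}
whenever $c_{12},c_{21}:\R^N\to[-2,2]$ are continuous and satisfy $c_{12}\le\delta+f$ and $c_{21}\le\delta-f$ in $B(0,L)$.
\end{lemma}

\begin{proof}
Choose $L$ such that $\PP^0(|X_s|\le L-2)\ge1/2$ for $s\le T$. Let $\zeta$ be a smooth cutoff supported in $B(0,L)$ which equals $1$ on $B(0,L-1)$. Let $A\ge1$ be a constant to be fixed below. If $\delta>1/A$, then $\Phi_2(\delta)\le C$, and \eqref{J} holds with $f=0$ because $J\ge0$. Otherwise, let $M$ be the largest integer with $\omega_M\ge A\delta$.

Take $\xi_m$ from Lemma \ref{L:scale} and put $f=\e_0\zeta F$. Choose $\tau\asymp\tau_M$ such that $T/\tau\in\mathbb N$ and $\tau|\Psi(\xi_m)|\le1$ for $m\le M$. For each $x$, the quantity $P_\tau F(x)-F(x)$ is a sum as in \eqref{khin}, with
\[
\lambda_m=\omega_m|e^{-\tau\Psi(\xi_m)}-1|\ge\omega_m\tau|\Psi(\xi_m)|/4\ge c\tau\beta_m .
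\]
Thus $\E_U(P_\tau F-F)^+(x)\ge c\tau\Sigma_2(M)$.

Since $\PP^x(|X_\tau-x|\ge1)\le C\tau$, we have
\[
-c_{12}-P_\tau c_{21}\ge\e_0(P_\tau F-F)-2\delta-C\tau=:G\qquad\text{for }|x|\le L-2 .
\]
Consequently $J\ge\sum_k\E^0[G^+(X_{k\tau});|X_{k\tau}|\le L-2]$. This lower bound depends on the phases but not on the choice of $c_{12}$ and $c_{21}$. Its mean over the phases is at least
\[
\frac T{2\tau}\big(c\tau\Sigma_2(M)-2\delta-C\tau\big).
\]
Here $\tau\Sigma_2(M)\ge\tau\beta_M\ge c\omega_M\ge cA\delta$, with constants independent of $A$. So the term $2\delta$ is absorbed when $A$ is large. By \eqref{Phi}, some choice of the phases gives \eqref{J}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
Since \eqref{crit} fails, there are $R_k\ge1$ with $R_{k+1}\ge R_k+2L+4$ and $\Phi_2(\delta(R_k))\ge R_k^k$. Choose points $x_k$ with $|x_k|=R_k+L+2$. Let $f^k$ be the function which Lemma \ref{L:lower} associates with $\delta(R_k)$, and put $f=\sum_kf^k(\cdot-x_k)$. A third difference with step at most $1$ meets at most one of the supports, so $\|f\|_\omega\le1$.

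Mollifying $\delta((|x|-1)^+)$ at unit scale gives a function $e\in C_b^3$ with
\[
\delta(|x|)\le e(x)\le\delta((|x|-2)^+).
\]
We have $\|e\|_\omega<\infty$, because $\rho(\tau)^3\le\tau^{3/2}\le\omega(\tau)$. The data
\[
c_{12}=e+f,\qquad c_{21}=e-f,\qquad g_1=0,\qquad g_2=f,\qquad\psi_1=\psi_2=0
\]
satisfy \eqref{A2} and \eqref{A3}.

Suppose that $u$ is a supersolution in $C_p$. Then
\begin{equation}\label{superm}
u_i(\cdot,s)\ge P_{t-s}u_i(\cdot,t)\qquad(0\le s<t\le T).
\end{equation}
Indeed, let $v(\cdot,s)$ be the right-hand side. Consider the two-mode system with horizon $t$, costs $1$, zero payoffs and terminal data $u_i(\cdot,t)$ in both modes. For this system $(u_i,u_i)$ is a supersolution and $(v,v)$ is a subsolution, so (C) gives \eqref{superm}.

By \eqref{superm} and the obstacle inequalities,
\begin{align*}
u_1(\cdot,s)&\ge\max\big\{P_\tau u_1(\cdot,s+\tau),\ P_\tau u_2(\cdot,s+\tau)-c_{12}\big\}\\
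&\ge P_\tau u_1(\cdot,s+\tau)+(-c_{12}-P_\tau c_{21})^+ .
\end{align*}
We iterate this inequality from $s=0$ to $s=T$. Since $e\le\delta(R_k)$ in $B(x_k,L)$, Lemma \ref{L:lower}, translated to $x_k$, gives $u_1(x_k,0)\ge cR_k^k-C$ for all $k$. This contradicts polynomial growth.\hfill$\Box$

\section{Controlled dynamics: proof of Theorems \ref{T3} and \ref{T4}}\label{S5}

\noindent The proof of Lemma \ref{L:square} breaks down for a controlled process, because $\theta_s$ may oscillate arbitrarily fast and \eqref{slow} is lost. We use instead that the current control carries at most $\log n$ units of information about the state. This amount has to be shared among all scales.

\begin{lemma}\label{L:ent}
Let $\A$ and $\rho$ be as in Theorem \ref{T3}, and let $(X,\theta)$ be a controlled process for a dominated family with at most $n$ members. Let $f=\sum_{m\le M}f_m$, where $f_m=f_m(x)$ has spectrum in $\{|\xi|\le1/\rho_m\}$ and $\|f_m\|_\infty\le\tau_mb_m$. Then
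\[
\E\int_0^\infty e^{-s}|\A^{\theta_s}f(X_s)|\,ds\le C\sqrt{\log2n}\,\Big(\sum_mb_m^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: occupation measures.} We may assume that $X_0=0$. Give time $s$ the label $i_s=(\theta_s,\operatorname{sign}\A^{\theta_s}f(X_s))$, where $\operatorname{sign}0=1$. There are at most $2n$ labels. Write $\A^i,\sigma^i,\nu^i$ for the generator and the characteristics belonging to the label $i$, and put
\[
\mu_i(\phi)=\E\int_0^\infty e^{-s}\chi_{\{i_s=i\}}\phi(X_s)\,ds,\qquad\mu=\sum_i\mu_i .
\]
We discard the labels with $\mu_i=0$. The quantity to be estimated is $\sum_i|\mu_i(\A^if)|$. The martingale property gives
\begin{equation}\label{res}
\mu(\phi)-\phi(0)=\sum_i\mu_i(\A^i\phi),\qquad\phi\in C_b^2.
\end{equation}
Since $|\A^i\phi|\le C\|D^2\phi\|_\infty$, truncations of $|x|^2$ show that the probability measure $\mu$ has second moment at most $C$.

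Let $k_r(x)=c_Nr(r^2+|x|^2)^{-(N+1)/2}$ be the Poisson kernel. For $t\in(\tau_{m+1},\tau_m]$ define the following functions of $x$, all of which depend on $t$:
\[
q=P_tk_{\rho_m},\qquad p_i=q*\mu_i,\qquad p=\sum_ip_i,\qquad\pi_i=p_i/p .
\]
Here $P_t$ is the semigroup of the dominating generator $\A$. The density $q$ is even, and $\int p\log(2+|x|)\,dx\le C$ uniformly in $t$.

The $p_i$ are smooth and positive, and they inherit the bounds $|D^jp_i|\le C_j\rho_m^{-j}p_i$ from the Poisson kernel. Thus $\log p_i$ and $\log p$ have bounded derivatives. They also have at most logarithmic growth. Since the jumps are bounded, $|\A^ip_i|+|\A p_i|\le C_mp_i$. These facts justify the integrations by parts and the differentiation under the integral sign below.

We write $v'=v(x+z)$ for a function $v$ of $x$, and we set
\[
\EE^i(v,w)=\int(\sigma^i)^*Dv\cdot(\sigma^i)^*Dw\,dx+\frac12\iint(v'-v)(w'-w)\,\nu^i(dz)\,dx .
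\]
The form $\EE$ is defined in the same way from $\sigma$ and $\nu$.

\emph{Step 2: two entropy estimates.} Taking $\phi=q(x-\cdot)$ in \eqref{res} gives $p-q=\sum_i\A^ip_i$. We multiply by $\log p$ and integrate. Note that $p\le C\rho_m^{-N}$, and that $-\int p\log p\le-\int p\log k_1\le C$ by Jensen's inequality. Therefore
\begin{equation}\label{test}
\sum_i\EE^i(p_i,\log p)=\int(q-p)\log p\,dx\le C+N\log\frac1{\rho(t)} .
\end{equation}

Next consider the conditional entropy
\[
H(t)=-\sum_i\int p_i\log\pi_i\,dx\in[0,\log2n].
\]
Inside each interval $(\tau_{m+1},\tau_m)$ we have $\partial_tp_i=\A p_i$ and $\sum_i\partial_t\pi_i=0$. Hence
\[
\frac{dH}{dt}=\sum_i\EE(p_i,\log\pi_i)=:\mathcal D(t).
\]
This is non-negative, by \eqref{in2} below. When $t$ increases past $\tau_{m+1}$, all the $p_i$ are convolved with the same probability density $k_{\rho_m-\rho_{m+1}}$. This cannot decrease $H$, since $(v,w)\mapsto v\log(v/w)$ is jointly convex. Consequently
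\begin{equation}\label{budget}
\int_0^1\mathcal D(t)\,dt\le\log2n .
\end{equation}

\emph{Step 3: an energy estimate.} We claim that, pointwise,
\begin{gather}
\big(\sqrt{p_i'}-\sqrt{p_i}\big)^2\le(p_i'-p_i)\log\frac{p'}p+4(p+p')\big(\sqrt{\pi_i'}-\sqrt{\pi_i}\big)^2,\label{in1}\\
(p+p')\sum_i\big(\sqrt{\pi_i'}-\sqrt{\pi_i}\big)^2\le\sum_i(p_i'-p_i)\log\frac{\pi_i'}{\pi_i}.\label{in2}
\end{gather}
The right-hand side of \eqref{in2} equals $p'\sum_i\pi_i'\log(\pi_i'/\pi_i)+p\sum_i\pi_i\log(\pi_i/\pi_i')$. Each of the two sums is at least $\sum_i(\sqrt{\pi_i'}-\sqrt{\pi_i})^2$, because $\log s\ge2(1-s^{-1/2})$. This proves \eqref{in2}.

In \eqref{in1} we may assume by symmetry that $p'\ge p$. Put $u=\sqrt{p'}-\sqrt p$, $v=\sqrt{\pi_i'}-\sqrt{\pi_i}$ and $\ell=\log(p'/p)$. Then $(p'-p)\ell\ge4u^2$ and $0\le p\ell\le2\sqrt p\,u\le p'$. Therefore
\begin{align*}
(p_i'-p_i)\ell&=\pi_i'(p'-p)\ell+\big(2\sqrt{\pi_i'}\,v-v^2\big)p\ell\\
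&\ge4\pi_i'u^2-4\sqrt{\pi_i'p}\;u|v|-p'v^2\ \ge\ 2\pi_i'u^2-(2p+p')v^2 .
\end{align*}
The left-hand side of \eqref{in1} is $(\sqrt{\pi_i'}\,u+\sqrt p\,v)^2\le2\pi_i'u^2+2pv^2$, so \eqref{in1} follows.

Replacing $z$ by $sz$, dividing by $s^2$ and letting $s\to0$ gives the analogues of \eqref{in1} and \eqref{in2} for directional derivatives. We integrate \eqref{in1} against $\frac12\nu^i(dz)dx$ and add the integrals of its analogues along the columns of $\sigma^i$. In the last term, which is non-negative, domination allows us to replace $(\sigma^i,\nu^i)$ by $(\sigma,\nu)$. Summing over $i$ and using \eqref{in2} and its analogue, we get
\[
I(t):=\sum_i\EE^i(\sqrt{p_i},\sqrt{p_i})\le\sum_i\EE^i(p_i,\log p)+4\mathcal D(t).
\]
By \eqref{test}, \eqref{budget} and the hypothesis on $\rho$,
\begin{equation}\label{energy}
\int_0^1I(t)\,dt\le C\log2n .
\end{equation}

\emph{Step 4: conclusion.} Fix $m$ and $t\in(\tau_{m+1},\tau_m]$. Consider the Banach space of bounded functions with spectrum in $\{|\xi|\le1/\rho_m\}$. By Bernstein's inequality, $\A$ and $(-\Delta)^{1/2}$ act on this space with norms at most $C/\tau_m$ and $C/\rho_m$. Convolution with $q$ acts on it as $\exp(t\A-\rho_m(-\Delta)^{1/2})$, and hence has an inverse of norm at most $C$. So $f_m=q*\phi$ for a function $\phi$ with $\|\phi\|_\infty+\rho_m\|D\phi\|_\infty\le C\tau_mb_m$. It follows that
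\[
\Gamma:=|\sigma^*D\phi|^2+\frac12\int(\phi'-\phi)^2\nu(dz)\le Ch(\rho_m)\tau_m^2b_m^2\le C\tau_mb_m^2 .
\]

We have $\mu_i(\A^if_m)=\int p_i\A^i\phi\,dx=-\EE^i(p_i,\phi)$. Write $Dp_i=2\sqrt{p_i}\,D\sqrt{p_i}$ and $p_i'-p_i=(\sqrt{p_i'}+\sqrt{p_i})(\sqrt{p_i'}-\sqrt{p_i})$. The Cauchy--Schwarz inequality and the symmetry of $\nu^i$ then give
\[
\sum_i|\mu_i(\A^if_m)|\le2\sum_i\EE^i(\sqrt{p_i},\sqrt{p_i})^{1/2}\Big(\int p_i\Gamma\,dx\Big)^{1/2}\le Cb_m\sqrt{\tau_mI(t)} .
\]
The left-hand side is independent of $t$. Averaging over $t$, we see that it is at most $Cb_m(\int_{\tau_{m+1}}^{\tau_m}I\,dt)^{1/2}$. Now sum over $m$, and use the Cauchy--Schwarz inequality and \eqref{energy}.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
Consider costs, a family and a strategy as in the definition of $V_n(\delta)$, and let $\e=\delta/(3d)$. By Lemma \ref{L:dec} there is an $M$ with $\omega_M\asymp\delta$ such that
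\[
\tilde c_{ij}=\sum_{m\le M}(c_{ij})_m-2\e
\]
satisfies $c_{ij}-\delta/d\le\tilde c_{ij}<c_{ij}$ for $i\ne j$. Define $\varphi_j$ as in Section \ref{S3}. Then $|\varphi_j|\le C$ and \eqref{pot} holds.

Put $Y_s=\sum_{i\ne j}|\A^{\theta_s}\tilde c_{ij}(X_s)|$. Each process $\varphi_j(X_s)-\int_0^sY_u\,du$ is a finite minimum of supermartingales, and hence a supermartingale. By \eqref{pot},
\[
-\sum_{k=1}^Kc_{\iota_{k-1}\iota_k}(X_{s_k})\le C+\sum_{k=1}^{K-1}\big(\varphi_{\iota_k}(X_{s_{k+1}})-\varphi_{\iota_k}(X_{s_k})\big).
\]
By optional sampling, the expected subsidy is at most $C+\E\int_0^TY_s\,ds$. Lemma \ref{L:op} applies uniformly to all dominated generators and gives $Y_s\le C\Sigma_1(M)$. Lemma \ref{L:ent} gives $\E\int_0^TY_s\,ds\le C\sqrt{\log2n}\,\Sigma_2(M)$. The upper bound now follows from \eqref{Phi}.

For the lower bound, take $f$ and $\tau$ from Lemma \ref{L:lower} and let
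\begin{equation}\label{costs}
c_{12}=\delta+f,\qquad c_{21}=\delta-f,\qquad c_{ij}=2\ \text{ for all other }i\ne j.
\end{equation}
These costs are admissible in the definition of $V_1(\delta)$. Use the generator $\A$ and start at the origin in mode $1$. At each time $k\tau<T$ for which $(c_{12}+P_\tau c_{21})(X_{k\tau})<0$, switch to mode $2$, and return at time $(k+1)\tau$. The expected subsidy is the sum $J$ in \eqref{J}. Since also $V_1\ge0$, the claim follows.\hfill$\Box$

\subsection{Proof of Theorem \ref{T4}}
The scale in \eqref{stable} is exact and satisfies the hypothesis of Theorem \ref{T3}. That theorem gives the upper bounds, and also the lower bound for $n=1$. We shall prove that, for every partition of $\{0,\dots,M\}$ into sets $I_1,\dots,I_b$,
\begin{equation}\label{blocks}
V_{2^b}(\delta)\ge c\sum_{j=1}^b\Big(\sum_{m\in I_j}\beta_m^2\Big)^{1/2}-C\qquad\text{if }\delta\le\tau_M^3 .
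\end{equation}

This implies the remaining assertions. The partition into singletons gives $\sup_{n,\delta}V_n(\delta)\ge c\sum_m\beta_m-C$, so the Dini condition is necessary. If $\omega(\tau)=\tau$, then $\beta_m=1$. For $n\ge2$, take the largest $M$ with $\tau_M^3\ge\delta$, so that $M+1\asymp\log(2/\delta)$. Use $b=\min\{M+1,\lfloor\log_2n\rfloor\}$ sets of nearly equal size. The sum in \eqref{blocks} is then at least $\sqrt{b(M+1)/2}$, as required.

To prove \eqref{blocks}, let $F$ be as in \eqref{lac} with $\xi_m=(1/\rho_m,0,\dots,0)$. Put $f=\e_0F$ and use the costs \eqref{costs}. Let $\B_j$ be the part of $\A$ which comes from the jumps in $\bigcup_{m\in I_j}\{\rho_{m+1}<|z|\le\rho_m\}$. These operators are bounded on $L^\infty$, with $\sum_j\|\B_j\|\le C/\tau_M$. By scaling, the symbol of $-\B_j$ at $\xi_m$ is at least $c/\tau_m$ when $m\in I_j$. Hence, by \eqref{khin}, the function $G=\sum_j|\B_jf|$ satisfies
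\begin{equation}\label{Gb}
G\le C/\tau_M,\qquad\E_UG(x)\ge c\sum_j\Big(\sum_{m\in I_j}\beta_m^2\Big)^{1/2}\quad\text{for all }x.
\end{equation}

For $\theta\in\{-1,1\}^b$ put
\[
\B^\theta=\frac14\sum_j\theta_j\B_j,\qquad\A^\theta=\frac34\A+\B^\theta .
\]
Then $\nu/2\le\nu^\theta\le\nu$. Let $P^\theta$ and $P^0$ be the semigroups of $\A^\theta$ and $\frac34\A$. Choose $\tau$ with $T/\tau\in\mathbb N$ and $c\tau_M^3\le\tau\le\tau_M^3$.

We start at the origin in mode $1$. At time $k\tau<T$, in the state $x$, we set $\theta_j=\operatorname{sign}\B_jf(x)$ and toss a fair coin. On heads we switch to mode $2$, use $\A^\theta$ for time $\tau$, and switch back. On tails we stay in mode $1$ and use $\A^{-\theta}$. The conditional expected subsidy from this step is
\[
\tfrac12(P_\tau^\theta f-f)-\delta=\tfrac14\big(P_\tau^\theta f-P_\tau^{-\theta}f\big)+\tfrac12\Big(\tfrac12\big(P_\tau^\theta f+P_\tau^{-\theta}f\big)-f\Big)-\delta,
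\]
evaluated at $x$.

The first term on the right is $\tau G(x)/8+O(\tau^2/\tau_M^2)$, because $|(\A^{\pm\theta})^2f|\le C/\tau_M^2$. The second is half the conditional mean increment of $f(X)$, so its expected sum over all steps is bounded. The third contributes $-T\delta/\tau\ge-C$ in total. Therefore
\begin{equation}\label{last}
V_{2^b}(\delta)\ge\frac\tau8\sum_{0\le k<T/\tau}\E\,G(X_{k\tau})-C .
\end{equation}

The transition kernel of one step from $x$ is that of $\frac12(P_\tau^\theta+P_\tau^{-\theta})=P_\tau^0\cosh(\tau\B^\theta)$. It differs from the kernel of $P_\tau^0$ by at most $C\tau^2/\tau_M^2$ in total variation. After at most $T/\tau$ steps the accumulated difference is at most $C\tau/\tau_M^2\le C\tau_M$. By the first bound in \eqref{Gb},
\[
\E\,G(X_{k\tau})\ge P^0_{k\tau}G(0)-C.
\]
We insert this in \eqref{last} and average over the phases, on which $P^0$ does not depend. The second bound in \eqref{Gb} then gives \eqref{blocks}.\hfill$\Box$

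\begin{thebibliography}{LNO14}

\bibitem[AF12]{AF12} B. El Asri and I. Fakhouri, \emph{Viscosity solutions for a system of PDEs and optimal switching}, arXiv:1204.1683.

\bibitem[BI08]{BI08} G. Barles and C. Imbert, \emph{Second-order elliptic integro-differential equations: viscosity solutions' theory revisited}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{25} (2008), 567--585.

\bibitem[BJK10]{BJK10} I. H. Biswas, E. R. Jakobsen and K. H. Karlsen, \emph{Viscosity solutions for a system of integro-PDEs and connections to optimal switching and control of jump-diffusion processes}, Appl. Math. Optim. \textbf{62} (2010), 47--80.

\bibitem[BR95]{BR95} V. I. Bogachev and M. R\"ockner, \emph{Regularity of invariant measures on finite and infinite dimensional spaces and applications}, J. Funct. Anal. \textbf{133} (1995), 168--223.

\bibitem[KR26]{KR26} T. Klimsiak and M. Rzymowski, \emph{A quantitative characterization of the Mokobodzki condition}, arXiv:2609.16259.

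\bibitem[K04]{K04} H. Kunita, \emph{Stochastic differential equations based on L\'evy processes and stochastic flows of diffeomorphisms}, in Real and Stochastic Analysis, Birkh\"auser, Boston, 2004, 305--373.

\bibitem[LNO14]{LNO14} N. L. P. Lundstr\"om, K. Nystr\"om and M. Olofsson, \emph{Systems of variational inequalities for non-local operators related to optimal switching problems: existence and uniqueness}, Manuscripta Math. \textbf{145} (2014), 407--432; numbering as in arXiv:1306.4520.

\bibitem[LO\"O19]{LOO19} N. L. P. Lundstr\"om, M. Olofsson and T. \"Onskog, \emph{Existence, uniqueness and regularity of solutions to systems of nonlocal obstacle problems related to optimal switching}, J. Math. Anal. Appl. \textbf{475} (2019), 13--31; numbering as in arXiv:1711.04665.

\bibitem[M16]{M16} R. Martyr, \emph{Finite-horizon optimal multiple switching with signed switching costs}, Math. Oper. Res. \textbf{41} (2016), 1432--1447.

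\bibitem[PZ13]{PZ13} T. Pham and J. Zhang, \emph{Some norm estimates for semimartingales}, Electron. J. Probab. \textbf{18} (2013), no. 109.

\bibitem[P81]{P81} W. E. Pruitt, \emph{The growth of random walks and L\'evy processes}, Ann. Probab. \textbf{9} (1981), 948--956.

\bibitem[T16]{T16} T. Tao, \emph{The logarithmically averaged Chowla and Elliott conjectures for two-point correlations}, Forum Math. Pi \textbf{4} (2016), e8.

\bibitem[WZ59]{WZ59} M. Weiss and A. Zygmund, \emph{A note on smooth functions}, Indag. Math. \textbf{21} (1959), 52--58.

\end{thebibliography}

\end{document}
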